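# Converse Bounds and Tail Probabilities for Uniform Deviations over Random Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaeger (2005) extended Vapnik's inequality to random classes of sets, which depend on the sample, ignore its order and grow with it. The capacity in that inequality is the expected number $G(n)$ of subsets that the class picks out of the sample. We determine how far this capacity can exceed what is needed in the distribution-free setting.

Let $D(n)$ be the largest expected two-sided uniform deviation over all distributions and all sample sizes from $n$ on, or $n^{-1/2}$ if that is larger. We prove that every random class satisfies $\ln G(n)\le Kn\ln n\,D(n)^2$, so the rate given by the inequality is within a factor $O(\sqrt{\ln n})$ of $D(n)$. We also prove that a deviation larger than $\varepsilon$ has probability at most $2e^{-n\varepsilon^2/128}+6\exp(-n^{1-KD(n)^2/\varepsilon^2})$. Thus distribution-free convergence, however slow, forces tails of order $\exp(-n^{1-o(1)})$.

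One family of examples with slowly decreasing rates shows that both bounds are sharp up to constants. Unlike a fixed class, a random class can converge uniformly over all distributions while its worst-case $G(n)$ is exponential and its worst-case tails are not. Both bounds fail if convergence is assumed under only one distribution. The main tool is a threshold lemma for monotone families of very small density.

**Keywords:** random classes, lower bounds, annealed entropy, uniform convergence, hypercontractivity, voting classifiers

## 1. Introduction

The theory of Vapnik and Chervonenkis (1971) gives conditions for uniform convergence of frequencies to probabilities that are necessary as well as sufficient. For a *fixed* class of sets, let $\Delta$ be the number of subsets picked out of a sample of size $n$. Uniform convergence holds if and only if the entropy $\mathbb E\ln\Delta$ is $o(n)$. The annealed entropy $\ln\mathbb E\Delta$, which appears in Vapnik's inequalities, is within a constant factor of the entropy (Boucheron et al., 2000). Moreover, when uniform convergence holds, a deviation of fixed size is exponentially unlikely (McDiarmid, 1989).

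Many algorithms use a class built from the training data. Examples are kernels centered at training points and stumps with thresholds at observed values. Gat (2001) and Cannon et al. (2002) extended the double sample argument to such classes. Jaeger (2005) proved Vapnik's relative deviation inequality for *random* classes that are permutation invariant and grow with the sample, and derived margin bounds for their convex hulls. Bounds in terms of Rademacher averages were given by Mendelson and Philips (2003) and Foster et al. (2019).

These results are sufficient conditions. Fixed classes are special random classes, so lower bounds for fixed classes, such as the margin lower bounds of Grønlund et al. (2019), show that bounds of this kind are nearly attained by *some* random class. They leave open whether another random class can behave much better than its capacity suggests. The classical converse arguments do not answer this question, because one new observation may enlarge a random class arbitrarily. The capacity can then be dominated by rare samples, and the uniform deviation need not have bounded differences.

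Here we prove a converse of Jaeger's inequality for *every* random class, with deviations measured on both sides and in the worst case over distributions. The inequality loses at most a factor of order $\sqrt{\ln n}$, and this loss can occur even when it turns a convergent rate into a vacuous bound. We also determine, up to constants, the tail bound that a given slow rate of convergence implies. In both questions the behavior changes at the rate $1/\sqrt{\ln n}$.

The proofs rest on one principle. Suppose that an increasing property of samples of size $n$ has probability $e^{-s}$ under some distribution. Then it is typical under another distribution, at a sample size of order $n\ln n/\ln(e+n/s)$. We derive this from a lemma on monotone subsets of the discrete cube (Lemma 6). For subsets of constant density, statements of this type belong to the theory of influences (Kahn et al., 1988; Talagrand, 1994; Friedgut, 1998). Related questions for small densities were studied by Kahn and Kalai (2007), Bourgain et al. (2024) and Keevash et al. (2024). We need densities as small as $\exp(-n^{1-o(1)})$, and we do not know of the required statement in that literature.

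## 2. Definition of Random Classes and Their Rates

Let $\mathcal Z$ be a measurable space. A *random class* $\mathcal H$ assigns to every finite sequence $z^n=(z_1,\dots,z_n)$ a nonempty class $\mathcal H(z^n)$ of measurable functions $\mathcal Z\to[-1,1]$. As in Jaeger (2005), it must have the incremental property

$$\mathcal H(z_1,\dots,z_n)\subseteq\mathcal H(z_1,\dots,z_n,z_{n+1})\tag{2.1}$$

and the permutation property

$$\mathcal H(z_{\pi(1)},\dots,z_{\pi(n)})=\mathcal H(z_1,\dots,z_n)\quad\text{for all permutations }\pi.\tag{2.2}$$

Sets are identified with their indicators, and a random class of sets is denoted by $\mathcal C$. We make the customary assumption that the suprema and counts below are measurable.

Let $Z_1,Z_2,\dots$ be i.i.d. with distribution $\mathbb P$, and let $\mathbb P_n$ be the empirical distribution of $Z^n$. The probability on the underlying space is denoted by $\Pr$. For a random class of sets, put

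$$\Delta(z^n)=\operatorname{card}\{C\cap\{z_1,\dots,z_n\}:C\in\mathcal C(z^n)\},\qquad G(n)=\mathbb E\Delta(Z^n).$$

Theorem 1 of Jaeger (2005) states that

$$\Pr\Big(\sup_{C\in\mathcal C(Z^n)}\frac{\mathbb P(C)-\mathbb P_n(C)}{\sqrt{\mathbb P(C)}}\ge t\Big)\le4G(2n)e^{-nt^2/4}.\tag{2.3}$$

Define the uniform deviation and the *distribution-free rate* of a random class by

$$\Gamma_n=\sup_{h\in\mathcal H(Z^n)}|\mathbb Ph-\mathbb P_nh|,\qquad D(n)=\max\Big\{n^{-1/2},\ \sup_{m\ge n}\,\sup_{\mathbb P}\,\mathbb E\Gamma_m\Big\}.$$

The inner supremum is over all distributions on $\mathcal Z$, with the rule $z^n\mapsto\mathcal H(z^n)$ held fixed. Thus $D(n)\to0$ means that $\mathbb E\Gamma_n\to0$ uniformly in $\mathbb P$. Applying (2.3) to the sets and to their complements, and integrating, gives

$$\mathbb E\Gamma_n\le K\sqrt{\frac{\ln(2G(2n))}{n}}.\tag{2.4}$$

Throughout, $n\ge2$ and $[N]=\{1,\dots,N\}$. The letters $K$ and $c$ denote positive absolute constants that may change from line to line, and $\sigma_1,\sigma_2,\dots$ are independent fair signs.

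## 3. Main Results

The first result reverses (2.4).

**Theorem 1 (Converse bound)** *For every random class of sets and every distribution $\mathbb P$,*

$$\ln G(n)\le Kn\ln n\;D(n)^2.\tag{3.5}$$

The proof is given in Section 4. It uses only finitely supported distributions and sample sizes between $n$ and $Kn\ln n$.

By Theorem 1, the right side of (2.4) is at most $K\sqrt{\ln n}\,D(n)$. Hence no other measure of capacity can improve the distribution-free rate by more than a factor of order $\sqrt{\ln n}$, for any random class. If $D(n)=o(1/\sqrt{\ln n})$, then $\ln G(n)=o(n)$ uniformly in $\mathbb P$, and (2.3) itself proves the convergence.

For a fixed class, Sauer's lemma and the usual lower bound in terms of the VC dimension give (3.5) with $\ln(e/D(n))$ in place of $\ln n$. The two logarithms are comparable at polynomial rates. Theorem 3 will show that at slow rates the larger one is needed.

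The second result is an exponential inequality that contains no capacity term.

**Theorem 2 (Tail bound)** *For every random class of functions, every $\mathbb P$ and every $\varepsilon>0$,*

$$\Pr(\Gamma_n>\varepsilon)\le2e^{-n\varepsilon^2/128}+6\exp\big(-n^{1-KD(n)^2/\varepsilon^2}\big).\tag{3.6}$$

Markov's inequality would give only $D(n)/\varepsilon$. By (3.6), if $D(n)\to0$ at any speed, then for each fixed $\varepsilon$ the probability is at most $\exp(-n^{1-o(1)})$, uniformly in $\mathbb P$. In particular, $\Gamma_n\to0$ almost surely. If $D(n)=O(1/\sqrt{\ln n})$, the probability is exponentially small in $n$, as it is for fixed classes.

We now show that the factor $\ln n$ in (3.5) and the second term in (3.6) are both necessary. Let $\rho:[1,\infty)\to(0,1]$ be nonincreasing, with

$$\rho(x^2)\ge\rho(x)/2\quad\text{for all }x\ge1.\tag{3.7}$$

For example, one may take $\rho(x)=(\ln ex)^{-a}$ with $0<a\le1$. Put $d(L)=\lfloor\rho(L)^2L\ln L\rfloor$. On $\mathcal Z=\mathbb N$, define

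$$\mathcal C_\rho(z^n)=\{\emptyset\}\cup\big\{C\subset\mathbb N:\ |C|\le d(L)\text{ for some }L\text{ with }[L]\subseteq\{z_1,\dots,z_n\}\big\}.$$

In words, sets of size $d(L)$ become available once all of $1,\dots,L$ have been observed. Properties (2.1) and (2.2) are immediate.

**Theorem 3 (Sharpness)** *Let $\rho$ be as above and put $\gamma_n=\min\{1,\rho(n)^2\ln n\}$. For all sufficiently large $n$, the class $\mathcal C_\rho$ satisfies $D(n)\le7\rho(n)$ and*

$$\sup_{\mathbb P}\ln G(n)\ge\frac{\gamma_nn}{100}.\tag{3.8}$$

*Moreover, whenever $\rho(n)\le\varepsilon\le\sqrt{\gamma_n}/110$,*

$$\sup_{\mathbb P}\Pr(\Gamma_n>\varepsilon)\ge\frac1{160}\exp\big(-n^{1-\rho(n)^2/(12000\,\varepsilon^2)}\big).\tag{3.9}$$

When $\rho(n)^2\ln n\le1$, inequality (3.8) matches (3.5) up to a constant. For $\rho(x)=(\ln ex)^{-1/2}$, the class converges at rate $O(1/\sqrt{\ln n})$ under all distributions. Yet for every large $n$ there is a distribution under which (2.3) is vacuous for all $t$ below an absolute constant.

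Inequality (3.9) matches the second term of (3.6) up to constants. If $\rho(n)\to0$ and $\rho(n)^2\ln n\to\infty$, the class converges uniformly over distributions, but its worst-case tail at any fixed $\varepsilon\le1/110$ is $e^{-o(n)}$. Hence the condition $D(n)=O(1/\sqrt{\ln n})$ for exponential tails cannot be relaxed to any slower rate satisfying (3.7).

The annealed entropy therefore fails to characterize distribution-free convergence for random classes. The entropy still does.

**Theorem 4** *For a random class of sets, $D(n)\to0$ if and only if $\sup_{\mathbb P}\mathbb E\ln\Delta(Z^n)=o(n)$.*

The supremum over all distributions in the definition of $D(n)$ is essential, as the following two examples show.

**Example 1.** On the real line, let $\mathcal C(z^n)$ consist of the images of the half-lines $(-\infty,u]$ under bijections that move only sample points. If $\mathbb P$ has no atoms, then almost surely these bijections preserve both $\mathbb P$ and $\mathbb P_n$. So $\Gamma_n$ is the Kolmogorov–Smirnov statistic and $\mathbb E\Gamma_n\le K/\sqrt n$. However, $\Delta(Z^n)=2^n$ almost surely. Thus Theorems 1 and 4 fail if only atomless distributions are considered.

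**Example 2.** Let $\mathbb P$ be uniform on $(0,1)$. Let $\mathcal C(z^n)$ consist of the empty set and all sets whose cardinality $k$ satisfies $k\ln k\le1/\min_iz_i$. For fixed $\varepsilon$ and large $n$, we have $\Pr(\Gamma_n\ge\varepsilon)\le1/(\varepsilon\ln(\varepsilon n))$, so $\mathbb E\Gamma_n\to0$. However,

$$\Pr(\Gamma_n=1)=1-\Big(1-\frac1{n\ln n}\Big)^n\sim\frac1{\ln n}.$$

Thus Theorem 2 has no analogue for a single distribution.

Finally, consider voting classifiers. Let $\mathcal Z=\mathcal X\times\{-1,1\}$, and let $\mathcal H$ be a random base class of functions $\mathcal X\to[-1,1]$ satisfying (2.1) and (2.2). Let $D(n)$ be the rate of the associated class of functions $(x,y)\mapsto yh(x)$.

**Theorem 5 (Margin bound)** *Fix $\mathbb P$ and $\varepsilon,\delta>0$. With probability at least*

$$1-2e^{-n\varepsilon^2/128}-6\exp\big(-n^{1-KD(n)^2/(\varepsilon\delta)^2}\big),$$

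*every $f\in\operatorname{conv}(\mathcal H(Z^n))$ satisfies $\mathbb P(yf(x)\le0)\le\mathbb P_n(yf(x)\le\delta)+\varepsilon$.*

One may take $\varepsilon$ of order $D(n)/\delta$. The cardinality and VC assumptions on the base class in Jaeger (2005) can therefore be replaced by distribution-free convergence of the base class itself. Unlike the margin bounds of that paper, Theorem 5 is additive and does not improve when the empirical margin error is small.

## 4. Proofs

We begin with the lemma on the cube. A set $\mathcal D\subseteq\{0,1\}^N$ is *decreasing* if $x\in\mathcal D$ and $x'\le x$ coordinatewise imply $x'\in\mathcal D$.

**Lemma 6** *Let $\mathcal D$ be decreasing, with $|\mathcal D|\ge e^{-s}2^N$. Let $\beta>0$ and let $q\ge2$ be an integer. There is a set $J\subseteq[N]$ with $|J|\le6s/\beta^2$ that has the following property. If $W\in\{0,1\}^N$ has independent coordinates, with $W_i=0$ for $i\in J$ and $\Pr(W_i=1)\le2^{-2q-3}$ for $i\notin J$, then*

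$$\Pr(W\notin\mathcal D)\le4N(16\beta)^{q/2}.$$

The idea of applying hypercontractivity to discrete derivatives is due to Kahn et al. (1988). We apply it to an extremal function supported on $\mathcal D$ instead of the indicator of $\mathcal D$. This is what keeps factors of $e^s$ out of the estimate.

**Proof.** Put $\tau=2^{-q-1}$. Let $X$ be uniform on $\{0,1\}^N$. Independently for each $i$, let $Y_i=X_i$ with probability $\tau$, and $Y_i=*$ otherwise. Define $Tf(y)=\mathbb E[f(X)\mid Y=y]$. Norms are taken with respect to the laws of $X$ and $Y$.

*Step 1: hypercontractivity.* For all $f\ge0$,

$$\|Tf\|_q\le\|f\|_{3/2}.\tag{4.10}$$

For $N=1$ we may assume that $f$ takes the values $1\pm u$, where $0\le u\le1$. Then

$$\|Tf\|_q^q=1+\tau\sum_{j\ge2\text{ even}}\binom qju^j\le1+\frac{u^2}4.$$

The even Taylor coefficients of $(1+u)^{3/2}$ are positive, so $\|f\|_{3/2}^q\ge\|f\|_{3/2}^{3/2}\ge1+3u^2/8$. Since $q\ge3/2$, the inequality extends to all $N$ by the usual induction with Minkowski's inequality (Bonami, 1970).

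*Step 2: an extremal function.* Let $\Lambda$ be the maximum of $\|Tf\|_q$ over functions $f\ge0$ supported on $\mathcal D$ with $\|f\|_2=1$. The normalized indicator of $\mathcal D$ has mean at least $e^{-s/2}$, so $\Lambda\ge e^{-s/2}$. Among the maximizers, choose $f$ minimizing $\mathbb E[f(X)\sum_iX_i]$, and put $g=Tf$.

For a given coordinate $i$, let $f_0,f_1$ and $g_0,g_1$ be the restrictions obtained by setting that coordinate to 0 and 1. When $y_i=*$, we have $g=(g_0+g_1)/2$. We claim that $f_0\ge f_1$, and hence $g_0\ge g_1$.

To see this, replace $(f_0,f_1)$ by $(\max(f_0,f_1),\min(f_0,f_1))$. This preserves $\|f\|_2$, and the support stays in $\mathcal D$ because $\mathcal D$ is decreasing. It also preserves $g_0+g_1$ and does not decrease $|g_0-g_1|$. By convexity, the new function is again a maximizer. Unless $f_0\ge f_1$, it has a smaller value of $\mathbb E[f(X)\sum_iX_i]$, contrary to the choice of $f$.

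*Step 3: the set $J$.* Let $\phi(x)=\Lambda^{-q}I(x\in\mathcal D)\,\mathbb E[g(Y)^{q-1}\mid X=x]$. For $h\ge0$ supported on $\mathcal D$, Hölder's inequality gives

$$\mathbb E[h\phi]=\Lambda^{-q}\,\mathbb E[(Th)\,g^{q-1}]\le\|Th\|_q/\Lambda\le\|h\|_2.\tag{4.11}$$

Taking $h=\phi$ shows that $\|\phi\|_2\le1$. Since $\mathbb E[f\phi]=1=\|f\|_2$, it follows that $\phi=f$. Now take $h=f^{4/3}$ in the first inequality of (4.11). By (4.10),

$$\mathbb Ef^{7/3}\le\|f^{4/3}\|_{3/2}/\Lambda=1/\Lambda\le e^{s/2}.$$

Let $\nu$ be the probability measure with density $f^2$. By Jensen's inequality, its relative entropy with respect to the uniform measure is

$$\mathbb E_\nu\ln f^2\le6\ln\mathbb E_\nu f^{1/3}\le3s.$$

Put $b_i=\nu(x_i=0)-\nu(x_i=1)\ge0$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Pinsker's inequality therefore gives $\sum_ib_i^2\le6s$. Take $J=\{i:b_i>\beta\}$.

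*Step 4: conditional probabilities.* Define a probability measure on $\{0,1,*\}^N$ by

$$\pi(y)=\Lambda^{-q}g(y)^q\Pr(Y=y).$$

Fix $i\notin J$. Let $h$ equal $f_0-f_1$ when $x_i=0$, and zero when $x_i=1$. Then $0\le h\le f$ and

$$\|h\|_2^2=\tfrac12\mathbb E(f_0-f_1)^2\le\tfrac12\mathbb E(f_0^2-f_1^2)=b_i\le\beta.$$

By the definition of $\Lambda$, we have $\|Th\|_q\le\Lambda\sqrt\beta$. Also $Th=(g_0-g_1)/2$ when $y_i=*$, which happens with probability at least $1/2$. Hence

$$\mathbb E(g_0-g_1)^q\le2^{q+1}\Lambda^q\beta^{q/2}.$$

The event $A_i=\{g_1<g_0/2\}$ does not depend on $y_i$. On this event, $g\le g_0\le2(g_0-g_1)$. Therefore

$$\pi(A_i)\le2(16\beta)^{q/2}.\tag{4.12}$$

Outside $A_i$, $\pi$-almost surely,

$$\pi\big(y_i=1\mid y_j,\ j\ne i\big)\ge\frac\tau2\Big(\frac{g_1}{g_0}\Big)^q\ge2^{-2q-2}.\tag{4.13}$$

*Step 5: coupling.* Let $V_1,\dots,V_N$ be independent and uniform on $(0,1)$. Use them to generate $y$ with law $\pi$, one coordinate at a time, so that $y_i=1$ exactly when $V_i\le\pi(y_i=1\mid y_1,\dots,y_{i-1})$. Generate $W$ from the same variables, setting $W_i=1$ exactly when $V_i\le\Pr(W_i=1)$.

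By (4.12) and Markov's inequality, with probability at least $1-4N(16\beta)^{q/2}$ we have

$$\pi(A_i\mid y_1,\dots,y_{i-1})\le\tfrac12\quad\text{for all }i\notin J.$$

On this event, (4.13) gives $\pi(y_i=1\mid y_1,\dots,y_{i-1})\ge2^{-2q-3}$ for all $i\notin J$. So $W_i=1$ implies $y_i=1$. Since $g(y)>0$, some $x\in\mathcal D$ agrees with $y$ wherever $y_i\ne*$. Then $W\le x$, and hence $W\in\mathcal D$. □

We will use the following fact twice. Let $B$ be a sum of independent symmetric variables with values in $\{-1,0,1\}$, and suppose that $v=\mathbb EB^2\ge1$. Then $\mathbb EB^4\le v+3v^2\le4v^2$, and Hölder's inequality gives

$$\mathbb E|B|\ge\frac{v^{3/2}}{(\mathbb EB^4)^{1/2}}\ge\frac{\sqrt v}2.\tag{4.14}$$

The next lemma turns large capacity on rare subsamples into a large deviation on typical samples. Its last step is a multiplier argument of the kind used in the theory of the bootstrap (Giné and Zinn, 1990).

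**Lemma 7** *Let $n\le N\le4n$, $1\le k\le N$, $s\ge1$ and $r\ge2\sqrt k$. Fix points $x_1,\dots,x_N$, not necessarily distinct. For $I\subseteq[N]$, write $x_I=(x_i)_{i\in I}$ and*

$$R(I)=\mathbb E_\sigma\sup_{h\in\mathcal H(x_I)}\Big|\sum_{i=1}^k\sigma_ih(x_i)\Big|.$$

*If $R(I)\ge r$ for at least $e^{-s}2^N$ sets $I$, then*

$$\frac{r^2}k\ln\Big(e+\frac ns\Big)\le Kn\ln n\;D(n)^2.$$

**Proof.** By (2.1) and (2.2), the complements of the sets $I$ with $R(I)\ge r$ form a decreasing family $\mathcal D$. Put $\ell=\ln n/\ln(e+n/s)$, and note that $\ell\ge c$.

We first choose a nonempty set $J$ and an integer $q$ such that

$$q\le K\ell,\qquad|J|\ln(16N)\le Kn\ell,$$

and such that every $W$ as in Lemma 6 lies in $\mathcal D$ with probability at least $3/4$. If $N/s\le2^{32}$, take $J=[N]$ and $q=2$. Otherwise apply Lemma 6 with

$$\beta=(s/N)^{1/4},\qquad q=\Big\lceil\frac{16\ln(16N)}{\ln(N/s)}\Big\rceil.$$

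Then $16\beta\le(s/N)^{1/8}$, so $4N(16\beta)^{q/2}\le1/4$. Also $|J|\le6\sqrt{sN}\le6N/\ln(N/s)$. If $J$ is empty, add any one index to it.

Draw an index by one of four equally likely rules: uniformly from $[N]$, uniformly from $J$, uniformly from $[k]$, or equal to 1. Let $\mathbb Q$ be the law of the corresponding point $x_i$. Put

$$m=\big\lceil32\max\{(2q+3)N,\ |J|\ln(16N)\}\big\rceil\le Kn\ell.$$

Suppose first that the number of draws is Poisson with mean $m/8$. The indices are then missed independently, each with probability at most $e^{-m/(32N)}\le2^{-2q-3}$. Hence the missed indices outside $J$ form a member of $\mathcal D$ with probability at least $3/4$. Some index of $J$ is missed with probability at most $|J|e^{-m/(32|J|)}\le1/16$. The number of draws exceeds $m$ with probability at most $1/8$.

Consequently, if $S$ is a sample of exactly $m$ draws and $I$ is the set of indices drawn, then $R(I)\ge r$ with probability at least $1/2$. Note that $\mathcal H(x_I)\subseteq\mathcal H(S)$.

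Fix such an $S$. Let $S'$ be an independent sample of size $m$ from $\mathbb Q$, with empirical distribution $\mathbb Q'_m$. The last two rules can be combined into one: choose $i\in[k]$ uniformly, toss a fair sign, and output $x_i$ for plus and $x_1$ for minus. Let $B_i$ be the sum of the signs attached to $i$ in $S'$. Then

$$m(\mathbb Q'_mh-\mathbb Qh)=a(h)+\frac12\sum_{i=1}^kB_i\big(h(x_i)-h(x_1)\big),$$

where $a(h)$ does not depend on the signs. Reversing all signs shows that deleting $a(h)$ cannot increase the expected supremum of the absolute value. The vector $(B_i)$ has the same law as $(\sigma_i|B_i|)$, and $\mathbb EB_i^2=m/(2k)\ge1$. By Jensen's inequality and (4.14),

$$\mathbb E_{S'}\sup_{h\in\mathcal H(S)}|\mathbb Q'_mh-\mathbb Qh|\ge\frac{\mathbb E|B_1|}{2m}\,(r-\sqrt k)\ge\frac r{12\sqrt{mk}}.$$

On the other hand, $\mathbb Q'_m$ is twice the empirical distribution of $(S,S')$ minus that of $S$. Since $\mathcal H(S)\subseteq\mathcal H(S,S')$, the supremum on the left is at most $2\Gamma_{2m}+\Gamma_m$, computed under $\mathbb Q$. Averaging over $S$ gives $3D(n)\ge r/(24\sqrt{mk})$. The lemma follows from $m\le Kn\ell$. □

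**Proof of Theorem 1.** Since $nD(n)^2\ge1$, we may assume that $G(n)\ge2(n+1)^{15}$. A family of subsets of $[n]$ shatters at least as many sets as it has members (Pajor, 1985). Let $p_k$ be the probability that $\mathcal C(Z^n)$ realizes all $2^k$ patterns on $Z_1,\dots,Z_k$. By (2.2),

$$G(n)\le\sum_{k=0}^n\binom nkp_k.$$

The terms with $k\le15$ sum to at most $G(n)/2$. Hence $\binom nkp_k\ge2^{-k}G(n)$ for some $k\ge16$. With $u=k\ln(2en/k)$, this gives

$$\ln G(n)\le u,\qquad p_k\ge e^{-u}.$$

Take $N=k+2n$ i.i.d. points and an independent uniformly random set $I\subseteq[N]$. With probability at least $2^{-k-1}$, the set $I$ contains $[k]$ and at least $n$ other indices. Given such an $I$, the class $\mathcal C(Z_I)$ shatters the first $k$ points with probability at least $p_k$.

So there is a realization $x_1,\dots,x_N$ for which this shattering occurs for a fraction at least $2^{-k-1}e^{-u}\ge e^{-2u}$ of the sets $I$. For these sets, $R(I)\ge k/2\ge2\sqrt k$. Lemma 7 yields

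$$k\ln\Big(e+\frac n{2u}\Big)\le Kn\ln n\;D(n)^2.$$

For $x=n/k\ge1$, we have $n/(2u)=x/(2\ln(2ex))$ and $\ln\big(e+x/(2\ln(2ex))\big)\ge c\ln(2ex)$. The left side above is therefore at least $cu\ge c\ln G(n)$. □

For the next three proofs, put

$$\mathcal R_{\mathcal H}=\mathbb E_\sigma\sup_{h\in\mathcal H(Z^{2n})}\Big|\sum_{i=1}^{2n}\sigma_ih(Z_i)\Big|.$$

By Jensen's inequality, omitting terms from such a sum cannot increase its expected supremum.

**Lemma 8** *For every $\mathbb P$ and $\varepsilon>0$,*

$$\Pr(\mathcal R_{\mathcal H}\ge n\varepsilon)\le\exp\big(1-n^{1-KD(n)^2/\varepsilon^2}\big).$$

**Proof.** If $n\varepsilon^2<16$ and $K\ge16$, the right side is at least 1. Assume that $n\varepsilon^2\ge16$ and that the probability is positive. Write it as $e^{1-s}$ with $s\ge1$.

Take $N=k=4n$ i.i.d. points and an independent uniformly random set $I\subseteq[N]$. With probability at least $1/2$, we have $|I|\ge2n$. Given such an $I$, restricting both the class and the sum to its first $2n$ elements shows that $R(I)\ge n\varepsilon$ with probability at least $e^{1-s}$. Thus some realization of the points satisfies the hypothesis of Lemma 7 with this $s$ and with $r=n\varepsilon\ge2\sqrt k$. It follows that $\varepsilon^2\ln(n/s)\le KD(n)^2\ln n$, that is, $s\ge n^{1-KD(n)^2/\varepsilon^2}$. □

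**Proof of Theorem 2.** We show that every random class satisfies

$$\Pr(\Gamma_n>\varepsilon)\le2e^{-n\varepsilon^2/128}+2\Pr(\mathcal R_{\mathcal H}\ge n\varepsilon/8).\tag{4.15}$$

We may assume that $n\varepsilon^2\ge8$. By Chebyshev's inequality, the average of a given $h$ over a second sample is within $\varepsilon/2$ of $\mathbb Ph$ with probability at least $1/2$. As in Gat (2001) and Jaeger (2005), enlarge the class to $\mathcal H(Z^{2n})$ by (2.1), and swap $Z_i$ with $Z_{n+i}$ at random by (2.2). This gives $\Pr(\Gamma_n>\varepsilon)\le2\Pr(U>n\varepsilon/2)$, where

$$U=\sup_{h\in\mathcal H(Z^{2n})}\Big|\sum_{i=1}^n\sigma_i\big(h(Z_i)-h(Z_{n+i})\big)\Big|.$$

Given $Z^{2n}$, the mean of $U$ is at most $2\mathcal R_{\mathcal H}$, and changing one sign changes $U$ by at most 4. By McDiarmid's inequality, $U$ exceeds its conditional mean by $n\varepsilon/4$ with probability at most $e^{-n\varepsilon^2/128}$. This proves (4.15). Now apply Lemma 8. □

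**Proof of Theorem 3.** Iterating (3.7) shows that $\rho(x)\ln x$ is bounded away from zero for $x\ge2$. We use this whenever $m$ or $n$ is said to be large.

*The rate.* Let $\mathbb P$ be any distribution on $\mathbb N$. Let $m$ be large and put $L_m=\lceil8m/\ln m\rceil$. At least half of the points of $[L_m]$ have mass at most $2/L_m$. Each of these is missed by $Z^m$ with probability at least $e^{-4m/L_m}\ge m^{-1/2}$.

The number of missed points of $[L_m]$ therefore has mean at least $4\sqrt m/\ln m$. Its variance is at most its mean, because the events of missing two different points are negatively correlated. By Chebyshev's inequality, the sample covers $[L_m]$ with probability at most $\ln m/\sqrt m\le\rho(m)$.

If $[L_m]$ is not covered, every set in $\mathcal C_\rho(Z^m)$ has size at most $d^*=\max_{L\le L_m}d(L)$. For $L\ge\sqrt m$ we have $\rho(L)\le2\rho(m)$, and for $L<\sqrt m$ we have $d(L)\le\sqrt m\ln m$. Hence $d^*\le36m\rho(m)^2$. By the Cauchy–Schwarz inequality,

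$$\mathbb E\sup_{|C|\le d^*}|\mathbb P(C)-\mathbb P_m(C)|\le\Big(d^*\sum_{j}\mathbb E\big(\mathbb P\{j\}-\mathbb P_m\{j\}\big)^2\Big)^{1/2}\le\sqrt{\frac{d^*}m}.$$

Thus $\mathbb E\Gamma_m\le7\rho(m)$, and so $D(n)\le7\rho(n)$ for large $n$.

*A rare event.* Let $n$ be large, let $1\le w\le\ln n$, and put $L=\lfloor n/(8w)\rfloor$. Then

$$d(L)\ge\frac{\rho(n)^2\,n\ln n}{20w}.\tag{4.16}$$

Let $\mathbb P$ put mass $1/2$ uniformly on $[L]$, and mass $1/2$ uniformly on a disjoint finite set $A$ to be chosen below.

A Poisson number of uniform draws from $[L]$, with mean $wL$, covers $[L]$ with probability $(1-e^{-w})^L\ge\exp(-ne^{-w})$. Given that it does, the number of draws has mean $wL/(1-e^{-w})\le1.6\,wL$. By Markov's inequality, it is then at most $2wL\le n/4$ with probability at least $1/5$. So any fixed number of draws that is at least $n/4$ covers $[L]$ with probability at least $\frac15\exp(-ne^{-w})$.

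Let $n_1$ be the number of observations in $A$. Let $E$ be the event that $n/4\le n_1\le3n/4$ and $[L]$ is covered. Then

$$\Pr(E)\ge\tfrac1{10}\exp(-ne^{-w}).\tag{4.17}$$

Given $E$ and $n_1$, the observations in $A$ are independent and uniform, and the class contains all sets of size at most $d(L)$.

*Proof of (3.8).* Take $w=\ln(625/\gamma_n)$ and $k=\lfloor\gamma_nn/(20w)\rfloor$. By (4.16), $k\le d(L)$. Choose $A$ so large that $n$ uniform draws from it are distinct with probability at least $1/2$. When $E$ occurs and the observations in $A$ are distinct,

$$\ln\Delta(Z^n)\ge k\ln\frac n{4k}\ge\frac{\gamma_nn}{21}\cdot\frac{\ln(5/\gamma_n)}{\ln(625/\gamma_n)}\ge\frac{\gamma_nn}{84}.$$

By (4.17), $\ln G(n)\ge\gamma_nn/84-\gamma_nn/625-\ln20$. This is at least $\gamma_nn/100$ for large $n$.

*Proof of (3.9).* Take

$$w=\frac{\rho(n)^2\ln n}{12000\,\varepsilon^2},\qquad k=\lceil300n\varepsilon^2\rceil.$$

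The restrictions on $\varepsilon$ give $1\le w\le\ln n$ and $k\le n/4$, and (4.16) gives $k\le d(L)$. Let $A$ consist of $k$ pairs of points. Let $B_j$ be the difference between the numbers of observations at the two points of pair $j$, and put $V=\sum_j|B_j|$.

Form one set from a most frequent point of each pair, and another set from the remaining points of $A$. Both sets have size $k$ and the same probability, and their frequencies differ by $V/n$. Hence $\Gamma_n\ge V/(2n)$ on $E$.

Condition on $E$ and $n_1$. Each $B_j$ has variance $v=n_1/k\ge1$. By (4.14), $\mathbb EV\ge k\sqrt v/2$, while $\mathbb EV^2\le k^2v$. By the Paley–Zygmund inequality, $V\ge k\sqrt v/4$ with probability at least $1/16$. In that case $\Gamma_n\ge\sqrt{k/n}/16>\varepsilon$. Together with (4.17), this proves (3.9). □

**Proof of Theorem 4.** Symmetrization, as in the proof of Theorem 2, gives $\mathbb E\Gamma_n\le\mathbb EU/n$. The maximal inequality for finitely many Rademacher sums and Jensen's inequality then give

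$$\mathbb E\Gamma_n\le\sqrt{\frac{2\,\mathbb E\ln(2\Delta(Z^{2n}))}n}.$$

So the entropy condition is sufficient.

Conversely, suppose that $D(n)\to0$ and fix $\alpha>0$. By Sauer's lemma, there is $\alpha'>0$ such that $\ln\Delta(Z^n)\ge\alpha n$ forces $\mathcal C(Z^n)$ to shatter at least $\alpha'n$ sample points. In that case $\mathcal R_{\mathcal C}\ge\alpha'n/2$. By Lemma 8, the probability of this event tends to zero uniformly in $\mathbb P$. Since $\ln\Delta(Z^n)\le n\ln2$, we get $\sup_{\mathbb P}\mathbb E\ln\Delta(Z^n)\le(\alpha+o(1))n$. Finally, $\alpha$ is arbitrary. □

**Proof of Theorem 5.** Let $\varphi$ equal 1 on $(-\infty,0]$, equal 0 on $[\delta,\infty)$, and be linear in between. The functions $\varphi(yf(x))-1$, with $f\in\operatorname{conv}(\mathcal H(z^n))$, form a random class $\mathcal F$. Passing to the convex hull does not change a Rademacher average. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) therefore gives $\mathcal R_{\mathcal F}\le2\mathcal R_{\mathcal H}/\delta$, as in Koltchinskii and Panchenko (2002).

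Apply (4.15) to $\mathcal F$, and Lemma 8 to the class of functions $yh(x)$ at level $\varepsilon\delta/16$. The theorem follows from $I(u\le0)\le\varphi(u)\le I(u\le\delta)$. □

## 5. Conclusions

The incremental and permutation properties were introduced to make symmetrization possible. In the distribution-free setting they also imply a converse. The expected number of traces gives the rate $D(n)$ of every random class of sets to within a factor of order $\sqrt{\ln n}$, and convergence in mean implies nearly exponential tails. A coupon collector construction shows that both statements are sharp up to constants, which we have not tried to optimize.

The converse concerns two-sided absolute deviations. It remains open what can be inferred about $G(n)$ from one-sided relative deviations alone, and whether Theorem 5 has a version that improves when the empirical margin error is small.
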